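# Optimal Nondecreasing Inertia for Manifold Identification in Weakly Regularized Sparse Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial forward-backward splitting identifies the active manifold of a lasso problem in finitely many iterations. We determine how far the choice of inertia can shorten this period. We fix an underdetermined instance with unique solutions, a constant stepsize, and a starting point whose projection onto the basis pursuit constraint set is not optimal, and we let the regularization parameter $\rho$ tend to zero. Without inertia, identification takes asymptotically $N$ iterations, where $N$ is proportional to $1/\rho$.

We prove that on every such instance, every nondecreasing inertia sequence in $[0,1]$ needs at least $(1-o(1))\sqrt{3N\log N}$ iterations. A suitably tuned constant inertia attains this bound. If the nondecreasing sequence may not depend on $\rho$, the best upper limit is larger by exactly the factor $\sqrt e$. It is attained on all these instances by $\alpha_k=1-3\log k/k$. Without monotonicity the optimal order is $\sqrt N$, which a fixed restart pattern attains. The same laws hold for the number of iterations needed to solve the problem to high accuracy.

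## 1 Introduction

We consider the sparse least-squares, or lasso, problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad F(x)=\tfrac12\|Ax-b\|^2+\rho\|x\|_1, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ is nonzero and has a nontrivial null space. *Inertial Forward-Backward Splitting* (I-FBS) starts from $x^0=x^1$ and computes, for $k\ge1$,

$$y^{k+1}=x^k+\alpha_k(x^k-x^{k-1}),\qquad x^{k+1}=S_{\lambda\rho}\big(y^{k+1}-\lambda A^\top(Ay^{k+1}-b)\big). \tag{2}$$

Here $S_\nu$ is soft-thresholding at level $\nu$, the stepsize $\lambda\in(0,1/L]$ is constant, and $L=\|A\|^2$. We call the sequence $\{\alpha_k\}\subset[0,1]$ the *schedule*. The zero schedule gives ISTA. FISTA [6] and its variant FISTA-CD [8] use schedules that increase to $1$.

Johnstone and Moulin [12] showed that I-FBS reaches the active manifold of Prob. (1) after finitely many iterations, and they tuned the inertia for the phase that follows. They left two questions about the earlier phase open. First, the bounds their method gives on its length appear far too large. Second, in their experiment the locally optimal inertia was clearly beaten by the constant $0.95$, whose early performance they could not explain [12, Sec. 4.3]. We address both questions in the limit $\rho\to0$.

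### 1.1 Background

Finite identification for ISTA is due to Hale, Yin and Zhang [11]. Inertial methods are treated in [12, 14, 19]. The distance-decrease argument of [11, 12] bounds the number of iterations off the manifold by a quantity of order $\rho^{-2}$ or worse. The bound of Nutini, Schmidt and Hare [16] requires a strongly convex smooth term, which we do not have. Bounds for primal-dual methods appear in [9].

Inertia can both help and hinder identification. Tao, Boley and Zhang [19] showed that ISTA can spend long periods taking constant steps, which FISTA traverses faster. Bareilles and Iutzeler [5] illustrated how inertia carries the iterates past the manifold. Fountoulakis and Martínez-Rubio [10] showed that FISTA can activate costly extra coordinates on PageRank problems. To our knowledge, the best possible balance between these effects has not been determined.

Our proofs build on two known ideas. The first is that moderate inertia acts as a change of time in a gradient flow, as in the smooth analysis of [13]. The second is the damping exponent $2/3$ for the function $|x|$, which appears in the study of Nesterov's differential equation [18, 1, 3, 4]. The Lyapunov function of our Lemma 5 is a discrete relative of those used there. Upper bounds on objective values for general schedules are given in [2].

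### 1.2 Contributions

Fix an instance satisfying Assumption 1 below and let $\rho\to0$. Let $N=\tau/(\lambda\rho)$, where $\tau$ is the time that steepest descent needs to solve the associated basis pursuit problem. We prove the following.

| Class of schedules | Best identification time | Attained by |
|---|---|---|
| One fixed constant $\alpha<1$ | $\sim(1-\alpha)N$ | |
| Nondecreasing, may depend on $\rho$ | $\sim\sqrt{3N\log N}$ | $\alpha_k\equiv1-\sqrt{3\log N/(4N)}$ |
| Nondecreasing, independent of $\rho$ | $\sqrt{3eN\log N}$, as an upper limit | $\alpha_k=1-3\log k/k$ |
| Arbitrary in $[0,1]$ | of order $\sqrt N$ | a fixed restart pattern |

The lower bounds hold on each instance separately, and the constants $3$ and $3e$ are the same for all instances. Strict complementarity is not assumed.

The scope is limited in three ways. The error terms are not uniform in $A$. We treat only constant stepsizes, and only the I-FBS subfamily of the general scheme in [12]. Continuation methods [11, 22], which vary $\rho$ during the run, are not of the form (2).

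Section 2 contains preliminaries and Section 3 the main results. Section 4 compares them with the experiment in [12]. The remaining proofs are in Sections 5–9.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal N$ be the null space of $A$ and $P$ the orthogonal projector onto it. Put $G=\sqrt n$, which is a Lipschitz constant for $\|\cdot\|_1$. Logarithms are natural.

Asymptotic notation refers to $\rho\to0$, and $\rho$ is always taken sufficiently small. Schedules and indices may depend on $\rho$ unless we say otherwise. The letters $c,C$ denote positive constants that depend only on $(A,b,\lambda,x^1)$ and may change from line to line. For a schedule we write

$$\gamma_k=1-\alpha_k,\qquad \Theta_k=\sum_{i=1}^{k-1}\frac1{\gamma_i},\qquad \Gamma(j,k)=\sum_{i=j}^{k-1}\gamma_i .$$

### 2.2 Assumptions and Identification Time

The iteration depends on $b$ only through $A^\top b$, so we may assume that $\mathcal A=\{x:Ax=b\}$ is nonempty. *Basis pursuit* is the problem of minimizing $\|x\|_1$ over $\mathcal A$.

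**Assumption 1.**

1. Basis pursuit has a unique solution $\bar x$, and Prob. (1) has a unique solution $x^*$ for all small $\rho>0$.
2. The projection of $x^1$ onto $\mathcal A$ is not $\bar x$.

The first condition holds when the columns of $A$ are in general position, and so almost surely for Gaussian matrices. This is shown for the lasso in [20], and the same argument applies to basis pursuit. For $x^1=0$, the second condition says that $\bar x$ is not the point of $\mathcal A$ with least Euclidean norm.

Let $F^*=F(x^*)$, $h^*=A^\top(Ax^*-b)$ and $E=\{i:|h_i^*|=\rho\}$. The active manifold of [12] is

$$\mathcal M=\{x:\ x_i=0\text{ for }i\notin E,\ \ h_i^*x_i\le0\text{ for }i\in E\}=\{x:-h^*/\rho\in\partial\|x\|_1\}.$$

The *identification time* $K$ is the least index such that $x^k\in\mathcal M$ for all $k\ge K$.

Let $X(t)$ be the subgradient flow [7] of $\|\cdot\|_1$ on $\mathcal A$, started at the projection of $x^1$. Let $\tau>0$ be the first time at which $X(t)=\bar x$. Lemma 1 shows that $\tau$ is finite. We set

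$$\epsilon=\lambda\rho,\qquad N=\tau/\epsilon,\qquad \ell=\log N.$$

### 2.3 The Rescaled Problem

Write $x=\bar x+\epsilon w$ and $Q=\lambda A^\top A$, and define

$$\psi_\epsilon(w)=\frac{\|\bar x+\epsilon w\|_1-\|\bar x\|_1}{\epsilon},\qquad \Phi_\epsilon(w)=\tfrac12\langle w,Qw\rangle+\psi_\epsilon(w).$$

Then $F(x)=\rho\|\bar x\|_1+\lambda\rho^2\Phi_\epsilon(w)$. Let $V$ be the restriction of $\psi_\epsilon$ to $\mathcal N$. The curve $U(t)=(X(\epsilon t)-\bar x)/\epsilon$ satisfies $\dot U\in-\partial V(U)$ in $\mathcal N$ for almost every $t$.

**Lemma 1.** *Under Assumption 1 there are $\mu>0$ and $c_1\in(0,1]$, independent of $\rho$, with the following properties.*

1. $\mu\|u\|\le V(u)\le G\|u\|$ *for all $u\in\mathcal N$.*
2. *The minimizer $w^*$ and the minimum $\Phi^*$ of $\Phi_\epsilon$ do not depend on $\rho$, and for all $w$,*
$$\Phi_\epsilon(w)-\Phi^*\ge c_1\min\{\|w-w^*\|,\|w-w^*\|^2\}. \tag{3}$$
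3. *The time $\tau$ is finite, $\|U(t)\|\ge\mu(N-t)$ for $t\le N$, and $U(t)=0$ for $t\ge N$.*

*Proof.* Let $\psi$ be the directional derivative of $\|\cdot\|_1$ at $\bar x$. Then $\psi_\epsilon\ge\psi$, with equality when $\|\epsilon w\|$ is below a fixed constant. Uniqueness of $\bar x$ makes $\psi$ positive on $\mathcal N\setminus\{0\}$. Homogeneity then gives statement 1.

It follows that $\Phi(w)=\frac12\langle w,Qw\rangle+\psi(w)$ is coercive. Its minimizers also minimize $\Phi_\epsilon$ for small $\epsilon$, so there is only one. For $d$ in a small ball,

$$\Phi(w^*+d)-\Phi^*=\Phi'(w^*;d)+\tfrac12\langle d,Qd\rangle .$$

Both terms are nonnegative, and their sum is positive on the boundary of the ball. Scaling gives quadratic growth inside the ball, and convexity gives linear growth outside. Since $\Phi_\epsilon\ge\Phi$, this proves (3).

Finally, $\frac12\frac{d}{dt}\|U\|^2\le-V(U)\le-\mu\|U\|$. So $\|U\|$ decreases at rate at least $\mu$ until it vanishes. ∎

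## 3 Main Results

Assumption 1 is in force for the rest of the paper.

### 3.1 Identification and High Accuracy

For fixed $p\ge2$, let $K_p$ be the least index such that $F(x^k)-F^*\le\rho^p$ for all $k\ge K_p$.

**Proposition 1.** *For every schedule in $[0,1]$, the time $K$ is finite, $K\ge c\sqrt N$, and $K_p=K+O(\log N)$.*

*Proof.* See Sec. 5.

Thus the phase after identification is negligible in our limit. Each theorem below also holds with $K_p$ in place of $K$.

### 3.2 Constant Inertia

**Theorem 1.** *Let $\alpha_k\equiv\alpha=\alpha(\rho)\in[0,1)$, and suppose that $(1-\alpha)\sqrt N\to\infty$. Then*

$$K\sim(1-\alpha)N+\frac{3\log N}{4(1-\alpha)}. \tag{4}$$

*Proof.* See Sec. 6.

The first term is the time needed to travel along the flow to $\bar x$. The second is the time needed to dissipate the kinetic energy with which the iterates arrive.

Taking $\alpha=0$ shows that $N$ is asymptotically the identification time of ISTA. By Lemma 1, the set $E$ does not depend on $\rho$ when $\rho$ is small. Hence neither does the locally optimal inertia of [12, Thm. 4], and that choice improves on ISTA by only a constant factor.

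### 3.3 The Best Nondecreasing Schedule

**Theorem 2.** *Every nondecreasing schedule in $[0,1]$, even one depending on $\rho$ and the instance, satisfies*

$$K\ge(1-o(1))\sqrt{3N\log N}.$$

*A constant schedule has $K\sim\sqrt{3N\log N}$ if and only if $1-\alpha\sim\sqrt{3\log N/(4N)}$.*

*Proof.* See Sec. 7.

In particular, no nondecreasing schedule achieves a full square-root speedup over ISTA. This includes FISTA and FISTA-CD.

### 3.4 Schedules That Do Not Depend on the Regularization

The optimal constant requires knowledge of $N$. The next result gives the exact price of using one nondecreasing schedule for all $\rho$.

**Theorem 3.**

1. *Every nondecreasing schedule in $[0,1]$ that does not depend on $\rho$ satisfies*
$$\limsup_{\rho\to0}\frac{K}{\sqrt{N\log N}}\ge\sqrt{3e}.$$
2. *Let $\alpha_k=0$ for $k\le4$ and $\alpha_k=1-3\log k/k$ for $k\ge5$. Then $K\sim\sqrt{3eN\log N}$.*

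*Proof.* See Sec. 8.

The lower bound allows the schedule to be designed for the given $A$ and $b$, whereas the schedule attaining it uses no problem data. It is obtained by multiplying FISTA's friction, $1-\alpha_k\sim3/k$, by $\log k$.

### 3.5 Restarting Removes the Logarithm

A *block* of length $T$ consists of $T$ steps of FISTA [6], started afresh at the current point. *Sweep $i$* consists of blocks of lengths $2^i,2^{i-1},\dots,1$. Running sweeps $0,1,2,\dots$ defines a schedule in $[0,1)$ that uses no problem data.

**Theorem 4.** *This schedule satisfies $c\sqrt N\le K\le C\sqrt N$.*

*Proof.* See Sec. 9.

The argument is the classical one for restarting under sharpness [15, 17]. See [21] for a recent parameter-free scheme. We include the result because it shows that the monotonicity hypothesis of Theorems 2 and 3 cannot be dropped.

## 4 Comparison with Numerical Simulations

Table 1 of [12] reports average iteration counts to relative error $10^{-6}$ on Gaussian instances. Taking the ISTA count $1287$ as $N$, with no other fitted quantity, gives the following.

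| $\alpha$ | Reported in [12] | Right side of (4) |
|---|---|---|
| $0.4$ | 775 | 781 |
| locally optimal, about $0.77$ | 286 | 319 |
| $0.95$ | 171 | 172 |

For this $N$, Theorem 2 suggests $\alpha\approx0.935$, which is consistent with the success of $0.95$. The reported counts are averages at a single value of $\rho$, and $0.77$ is the value given for one instance. The comparison is therefore only a consistency check.

## 5 Proof of Proposition 1

In this section the schedule is arbitrary in $[0,1]$. Put

$$w^k=(x^k-\bar x)/\epsilon,\qquad \Delta_k=w^k-w^{k-1},\qquad \tilde w^{k+1}=w^k+\alpha_k\Delta_k,\qquad M=I-Q .$$

Note that $0\preceq M\preceq I$. Iteration (2) becomes

$$w^{k+1}=M\tilde w^{k+1}-\xi^{k+1},\qquad \xi^{k+1}\in\partial\|x^{k+1}\|_1=\partial\psi_\epsilon(w^{k+1}). \tag{5}$$

Let $u_k=Pw^k$, $r_k=w^k-u_k$, $v_k=u_k-u_{k-1}$ and $g_k=P\xi^k$. Since $PM=P$,

$$v_{k+1}=\alpha_kv_k-g_{k+1},\qquad \|g_{k+1}\|\le G,\qquad v_1=0. \tag{6}$$

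Thus $\|v_k\|\le Gk$ and $\|u_k-u_1\|\le Gk^2$. Also $u_1=U(0)$, and its norm is a positive constant times $N$.

We use two energies. With $\phi_k=\Phi_\epsilon(w^k)-\Phi^*$, they are

$$H_k=\phi_k+\tfrac12\|\Delta_k\|^2,\qquad \mathcal E_k=1+V(u_k)+\tfrac12\|v_k\|^2 .$$

The first lemma shows that the component outside $\mathcal N$ quickly becomes bounded.

**Lemma 2.** *There is $k_0=O(\ell)$, independent of the schedule, such that $\|r_k\|\le C$ for $k\ge k_0$. For $k\ge k_0$ and all $z\in\mathcal N$,*

$$V(z)\ge V(u_k)+\langle g_k,z-u_k\rangle-C. \tag{7}$$

*Moreover $H_k=\mathcal E_k+O(1)$ for $k>k_0$.*

*Proof.* Diagonalize $M$ on $\mathcal N^\perp$. A coordinate $s_k$ of $r_k$, with eigenvalue $\theta\in[0,1)$, satisfies

$$s_{k+1}=\theta y-\zeta_k,\qquad y=s_k+\alpha_k(s_k-s_{k-1}),\qquad |\zeta_k|\le G .$$

Consider the seminorm $n_k$ of the pair $(s_k,s_{k-1})$ given by $n_k^2=(1-\theta)s_k^2+\theta(s_k-s_{k-1})^2$. We have

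$$(1-\theta)(\theta y)^2+\theta(\theta y-s_k)^2=\theta\big[(1-\theta)s_k^2+\theta(y-s_k)^2\big]\le\theta n_k^2 .$$

The triangle inequality now gives $n_{k+1}\le\sqrt\theta\,n_k+G$. Since $n_1=O(N)$, the bound on $r_k$ follows.

The subgradient inequality for $\xi^k$ gives (7) with error at most $2G\|r_k\|$. The last claim follows because $\psi_\epsilon$ is $G$-Lipschitz and $Qu_k=0$. ∎

The second lemma controls the end of the run.

**Lemma 3.** *The sequence $H_k$ is nonincreasing, and $H_{k+1}\le\phi_k$ whenever $\alpha_k=0$. Furthermore*

$$H_k\le H_{k-2}-c\min\{1,H_k\}\qquad(k\ge3), \tag{8}$$

$$K\le k+C(H_k+1)\qquad(k\ge1). \tag{9}$$

*Proof.* By (5), $w^{k+1}$ minimizes the $1$-strongly convex function

$$w\mapsto\Phi_\epsilon(w)+\tfrac12\langle w-\tilde w^{k+1},M(w-\tilde w^{k+1})\rangle .$$

Hence $M(\tilde w^{k+1}-w^{k+1})\in\partial\Phi_\epsilon(w^{k+1})$. Call the norm of this subgradient $\sigma_{k+1}$. Comparing the values at $w^{k+1}$ and $w^k$, and using $M^2\preceq M\preceq I$, gives

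$$H_{k+1}\le\phi_k+\tfrac12\alpha_k^2\|\Delta_k\|^2-\tfrac12\sigma_{k+1}^2\le H_k-\tfrac12\sigma_{k+1}^2 .$$

Let $d_k=\|w^k-w^*\|$. Convexity gives $\phi_k\le\sigma_kd_k$. So by (3), if $\sigma_k<c_1$ then $d_k\le\sigma_k/c_1$ and $\phi_k\le\sigma_k^2/c_1$. Since $\|\Delta_k\|\le d_k+d_{k-1}$, we obtain $\min\{1,H_k\}\le C(\sigma_k^2+\sigma_{k-1}^2)$. This proves (8).

Put $\xi^*=-h^*/\rho=-Qw^*$, which does not depend on $\rho$. Then

$$x^{k+1}=S_\epsilon\big(x^*+\epsilon\xi^*+\epsilon M(\tilde w^{k+1}-w^*)\big).$$

For $i\notin E$ we have $x_i^*=0$ and $|\xi_i^*|<1$. For $i\in E$, the number $x_i^*+\epsilon\xi_i^*$ has sign $\xi_i^*$ and modulus at least $\epsilon$. Thus $x^{k+1}\in\mathcal M$ whenever $\|\tilde w^{k+1}-w^*\|$ is below a fixed constant. By (3), this holds whenever $H_k$ is below a fixed constant. Now (8) implies (9). ∎

We can now prove the proposition. Finiteness of $K$ follows from (9).

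Suppose $x^k\in\mathcal M$ and $k\ge k_0$. Then $\xi^*\in\partial\psi_\epsilon(w^k)$ and $\xi^*\perp\mathcal N$, so

$$\psi_\epsilon(w^k)\le\langle\xi^*,w^k\rangle\le G\|r_k\| .$$

Lemmas 1 and 2 give $\|u_k\|\le C$. Apply this at $k=\max\{K,k_0\}$ and recall that $\|u_k-u_1\|\le Gk^2$. We get $K\ge c\sqrt N>k_0$. Applying it at $K$ and $K+1$ gives

$$H_{K+1}\le C. \tag{10}$$

Finally, $F(x^k)-F^*=\lambda\rho^2\phi_k$. Hence (8) and (10) give $K_p\le K+O(\ell)$. Conversely, (3) gives $H_{K_p+1}\le C$, so $K\le K_p+C$ by (9). ∎

## 6 Proof of Theorem 1

We first prove four lemmas for general nondecreasing schedules, which are also used for Theorems 2 and 3. For such schedules $\gamma_k$ is nonincreasing, and induction in (6) gives

$$\gamma_k\|v_k\|\le G,\qquad \gamma_k\|v_{k+1}\|\le G,\qquad \|v_{k+1}-v_k\|\le2G. \tag{11}$$

The first lemma says that the iterates follow the flow, with $\Theta_k$ as the clock.

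**Lemma 4.** *Suppose the schedule is nondecreasing and $\gamma_j\sqrt N\to\infty$.*

1. *If $\Theta_j=O(N)$, then $\|u_j-U(\Theta_j)\|=o(N)$.*
2. *If $H_j=o(N)$, then $\Theta_j\ge(1-o(1))N$.*

*Proof.* Let $z_k=u_1-\sum_{i<k}g_{i+1}/\gamma_i$. By (6),

$$z_k-u_k=-v_k+\sum_{i<k}\frac{v_{i+1}-v_i}{\gamma_i}.$$

For $k\le j$ we have $\|v_k\|\le G/\gamma_j$. Since $1/\gamma_i$ is monotone, summation by parts gives $\|z_k-u_k\|\le3G/\gamma_j^2$.

Let $Z$ be piecewise linear with $Z(\Theta_k)=z_k$. On $[\Theta_k,\Theta_{k+1}]$ with $k<j$, we have $\dot Z=-g_{k+1}$ and $\|Z-u_{k+1}\|\le4G/\gamma_j^2$. If also $k\ge k_0$, then (7) and the inclusion $-\dot U\in\partial V(U)$ give

$$V(U)\ge V(Z)+\langle\dot Z,Z-U\rangle-C\gamma_j^{-2},\qquad V(Z)\ge V(U)-\langle\dot U,Z-U\rangle .$$

Adding these yields $\frac d{dt}\|Z-U\|^2\le C\gamma_j^{-2}$.

The steps with $k<k_0$ take total time at most $k_0/\gamma_j$, and both curves have speed at most $G$. Therefore

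$$\|u_j-U(\Theta_j)\|\le C\left(\frac{k_0+\sqrt{\Theta_j}}{\gamma_j}+\frac1{\gamma_j^2}\right),$$

which proves statement 1.

For statement 2, suppose that $\Theta_j\le(1-\delta)N$ along a subsequence, for some fixed $\delta>0$. Statement 1 and Lemma 1 give $\|u_j\|\ge\mu\delta N-o(N)$. By (3), this contradicts $H_j=o(N)$. ∎

The next lemma bounds the loss of energy near $\bar x$ from both sides. Define

$$p_k=v_k+\gamma_ku_{k-1},\qquad \mathcal L_k=1+V(u_k)+\tfrac16\|v_k\|^2+\tfrac13\|p_k\|^2,\qquad \mathcal L'_k=\mathcal L_k+\langle g_k,v_k\rangle .$$

Each of $\|u_k\|$, $\|u_{k-1}\|$ and $\|v_k\|^2$ is at most $C\mathcal E_k$. Since $\mathcal L_k-\mathcal E_k=\frac13(\|p_k\|^2-\|v_k\|^2)$, we have

$$\mathcal E_k\le3\mathcal L_k,\qquad |\mathcal L_k-\mathcal E_k|\le C_0\gamma_k\mathcal E_k\sqrt{\mathcal L_k} \tag{12}$$

for a constant $C_0$.

**Lemma 5.** *Suppose the schedule is nondecreasing, $k>k_0$, and $H_k\le cN$ for a sufficiently small constant $c$. Put $\chi_k=2\langle v_{k+1},u_k\rangle+(\gamma_k+\gamma_{k+1})\|u_k\|^2$. Then*

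$$\mathcal L_{k+1}-\mathcal L_k\le-\tfrac23\gamma_k\mathcal E_k-\tfrac13(\gamma_k-\gamma_{k+1})\chi_k+C, \tag{13}$$

$$\mathcal L'_{k+1}-\mathcal L'_k\ge-\tfrac23\gamma_k\mathcal E_k-\tfrac13(\gamma_k-\gamma_{k+1})\chi_k-C. \tag{14}$$

*Proof.* By (3) and $H_{k+1}\le cN$, the point $x^{k+1}$ has the signs of $\bar x$ on the support of $\bar x$. Thus $\langle\xi^{k+1},\bar x\rangle=\|\bar x\|_1$, and so $\langle\xi^{k+1},w^{k+1}\rangle=\psi_\epsilon(w^{k+1})$. Lemma 2 turns this into $\langle g_{k+1},u_{k+1}\rangle=V(u_{k+1})+O(1)$. By (11),

$$\gamma_k\langle g_{k+1},u_k\rangle=\gamma_kV(u_k)+O(1). \tag{15}$$

Write $a_k=\langle g_k,v_k\rangle$. Since $v_{k+1}-v_k=-\gamma_kv_k-g_{k+1}$, the bounds (11) give

$$\tfrac12\|v_{k+1}\|^2-\tfrac12\|v_k\|^2=-a_{k+1}-\gamma_k\|v_k\|^2+O(1). \tag{16}$$

Next, $\hat p=v_{k+1}+\gamma_ku_k$ equals $p_k-g_{k+1}$. So by (15),

$$\tfrac12\|\hat p\|^2-\tfrac12\|p_k\|^2=-a_{k+1}-\gamma_kV(u_k)+O(1). \tag{17}$$

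Also $\|p_{k+1}\|^2-\|\hat p\|^2=-(\gamma_k-\gamma_{k+1})\chi_k$. Adding (16) and (17) with weights $1/3$ and $2/3$ yields

$$\mathcal L_{k+1}-\mathcal L_k=\big[V(u_{k+1})-V(u_k)-a_{k+1}\big]-\tfrac23\gamma_k\mathcal E_k-\tfrac13(\gamma_k-\gamma_{k+1})\chi_k+O(1).$$

Finally, apply (7) at $k$ and at $k+1$ and use (11) to get

$$a_k-C\le V(u_{k+1})-V(u_k)\le a_{k+1}+C .$$

The right inequality gives (13) and the left gives (14). ∎

We now turn these estimates into a necessary condition and a sufficient condition for identification.

**Lemma 6.** *Suppose the schedule is nondecreasing and $K\le\sqrt N\ell^2$. Then there is $j\le K+1$ such that*

$$\Gamma(j,K+1)\ge(\tfrac34-o(1))\ell, \tag{18}$$

*and such that, provided $\gamma_j\sqrt N\to\infty$,*

$$\Theta_j\ge(1-o(1))N. \tag{19}$$

*The proviso holds automatically if $K=O(\sqrt{N\ell})$.*

*Proof.* Put $h=N\ell^{-6}$ and let $j$ be the first index with $H_j\le h$. By (10), $j\le K+1$. For $k\le k_0+1$ we have $\|u_k\|\ge cN$, so $j>k_0+1$. Lemma 4 gives (19).

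We claim that $\gamma_j\le2\ell^2/\sqrt N$. If this failed along a subsequence, then (19) would apply there, while $\Theta_j\le K/\gamma_j\le N/2$. The claim follows, and hence $\gamma_j\sqrt h\to0$.

By (11), $\mathcal E_{j-1}\le\mathcal E_j+C(1+\|v_j\|)$. Since $H_{j-1}>h$, this gives $\mathcal E_j\ge h/2$. Also $\mathcal E_i\le2h$ for $i\ge j$.

Let $k$ be the first index after $j$ with $\mathcal E_k\le\sqrt N$. By (10), $k\le K+1$. Inequality (12) gives $\mathcal L_i=(1+o(1))\mathcal E_i$ uniformly in $i\ge j$. Therefore $\mathcal L'_k\le C\sqrt N$, and uniformly for $j\le i<k$,

$$\mathcal L'_i=(1+o(1))\mathcal E_i,\qquad |\chi_i|\le C\sqrt h\,\mathcal E_i .$$

Now (14) reads $\mathcal L'_{i+1}\ge(1-\eta_i)\mathcal L'_i-C$, where

$$\eta_i=(\tfrac23+o(1))\gamma_i+C(\gamma_i-\gamma_{i+1})\sqrt h .$$

The $\eta_i$ tend to zero uniformly, and their second terms sum to at most $C\gamma_j\sqrt h=o(1)$. Iterating gives

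$$C\sqrt N\ge\frac h4\exp\big(-(\tfrac23+o(1))\Gamma(j,k)\big)-CK .$$

Hence $(\frac23+o(1))\Gamma(j,k)\ge\log(c\sqrt N\ell^{-8})$, which proves (18).

Finally, (18) gives $\gamma_jK\ge\ell/2$. This proves the last assertion. ∎

**Lemma 7.** *Suppose the schedule is nondecreasing. Let $j$ be the first index with $\Theta_j\ge N$, let $k>j$, and fix $\delta>0$. Assume that*

$$\gamma_j\sqrt N\to\infty,\qquad \gamma_j=O(\gamma_k),\qquad \max_{j\le i<k}\Big(\frac1{\gamma_{i+1}}-\frac1{\gamma_i}\Big)\to0,$$

*and that*

$$\Gamma(j,k)\ge(\tfrac34+\delta)\ell+\delta\gamma_j^2N. \tag{20}$$

*Then $K\le(1+o(1))k$.*

*Proof.* We have $N\le\Theta_j\le N+1/\gamma_j$ and $j\ge\gamma_jN>k_0$. Lemma 4 gives $\|u_j\|=o(N)$, and (11) gives $\|v_j\|=o(\sqrt N)$. Hence $H_j=o(N)$ and $\sqrt{\mathcal L_j}=o(\gamma_jN)$. In particular, Lemma 5 applies from $j$ onward.

For $j\le i<k$, the bounds (11) give

$$-(\gamma_i-\gamma_{i+1})\chi_i\le2G\,\frac{\gamma_i-\gamma_{i+1}}{\gamma_i}\|u_i\|=o(1)\,\gamma_i\mathcal E_i .$$

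Put $B=\sqrt\ell/\gamma_j$, and suppose that $\mathcal L_i\ge B$ for all $j\le i\le k$. By (12),

$$\mathcal E_i\ge\frac{\mathcal L_i}{1+C_0\gamma_j\sqrt{\mathcal L_i}} .$$

The right side is increasing in $\mathcal L_i$, so $\gamma_i\mathcal E_i\to\infty$ uniformly. The additive constant in (13) can therefore be absorbed, giving

$$\mathcal L_{i+1}-\mathcal L_i\le-(\tfrac23-o(1))\frac{\gamma_i\mathcal L_i}{1+C_0\gamma_j\sqrt{\mathcal L_i}} .$$

The function $J(s)=\log s+2C_0\gamma_j\sqrt s$ is concave and increasing, with $J'(s)=(1+C_0\gamma_j\sqrt s)/s$. Thus $J(\mathcal L_{i+1})\le J(\mathcal L_i)-(\frac23-o(1))\gamma_i$. Summing over $i$,

$$\begin{aligned}(\tfrac23-o(1))\Gamma(j,k)&\le J(\mathcal L_j)-J(B)\\&\le\log\frac1{\gamma_j}+2\log\big(\gamma_j\sqrt{\mathcal L_j}\big)+2C_0\gamma_j\sqrt{\mathcal L_j}\\&\le\frac\ell2+o(\gamma_j^2N).\end{aligned}$$

This contradicts (20).

So $\mathcal L_i<B$ for some $j\le i\le k$, and (9) and (12) give $K\le k+O(B)$. By (20), $k\ge3\ell/(4\gamma_j)$, so $B=o(k)$. ∎

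We are now ready to prove Theorem 1. Write $\gamma=1-\alpha$.

For the upper bound, apply Lemma 7 with

$$j=\lceil\gamma N\rceil+1,\qquad k=j+\big\lceil(\tfrac34+\delta)\ell/\gamma+\delta\gamma N\big\rceil,$$

and then let $\delta\to0$.

For the lower bound, we pass to subsequences and consider two cases.

- If $\gamma\sqrt N\le\ell$, the upper bound gives $K\le\sqrt N\ell^2$. Lemma 6 then gives an index $j$ with $j\ge(1-o(1))\gamma N$ and $K+1-j\ge(\frac34-o(1))\ell/\gamma$.
- If $\gamma\sqrt N>\ell$, the second term in (4) is negligible. Lemma 4 applied at $K+1$, together with (10), gives $K\ge(1-o(1))\gamma N$. ∎

## 7 Proof of Theorem 2

It suffices to consider subsequences along which $K=O(\sqrt{N\ell})$. Let $j$ be given by Lemma 6. Since $\gamma_i\ge\gamma_j$ before $j$ and $\gamma_i\le\gamma_j$ after $j$,

$$K=(j-1)+(K+1-j)\ge\gamma_j\Theta_j+\frac{\Gamma(j,K+1)}{\gamma_j}\ge2\sqrt{\Theta_j\,\Gamma(j,K+1)} .$$

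By (18) and (19), the right side is at least $(1-o(1))\sqrt{3N\ell}$.

For a constant schedule with $K=O(\sqrt{N\ell})$, Lemma 6 shows that $(1-\alpha)\sqrt N\to\infty$. So Theorem 1 applies in both directions of the remaining claim. The right side of (4) is asymptotic to its minimum $\sqrt{3N\ell}$ exactly when $1-\alpha\sim\sqrt{3\ell/(4N)}$. ∎

## 8 Proof of Theorem 3

### Proof of statement 1

If the upper limit is infinite there is nothing to prove. Otherwise, let $\Lambda$ be any larger finite number. Lemma 6 applies for all large $N$. In particular $\sum_i\gamma_i=\infty$, so every $\gamma_i$ is positive.

Given a large $k$, choose $\rho$ so that $N=(1+\delta)\Theta_k$. Here $\delta>0$ is fixed and small enough that

$$K+1\le T_k:=\Lambda\sqrt{\Theta_k\log\Theta_k}.$$

By (19), the index $j$ of Lemma 6 exceeds $k$. So (18) gives, as $k\to\infty$,

$$\sum_{k\le i<T_k}\gamma_i\ge(\tfrac34-o(1))\log\Theta_k. \tag{21}$$

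The rest of the argument concerns only the sequence $\{\gamma_i\}$.

From (21) we get $T_k>k$ and $\gamma_kT_k\ge\frac12\log\Theta_k$. Combining the latter with $\Theta_k\le k/\gamma_k$ gives $T_k\le2\Lambda^2k$. Hence $\Theta_k\log\Theta_k$ is of exact order $k^2$, and $\log\Theta_k\sim2\log k$. We may therefore define $a\in(0,\infty)$ by

$$\frac1{2a}=\liminf_{k\to\infty}\frac{\Theta_k\log k}{k^2}.$$

Let $k\to\infty$ along a subsequence attaining this lower limit. Then $T_k/k\to\Lambda/\sqrt a$. Fix $R>\Lambda/\sqrt a$ and define the nondecreasing step function

$$W(s)=\frac{\log k}{k\,\gamma_{\lfloor sk\rfloor}},\qquad 1\le s\le R .$$

It has three properties. First, the definition of $a$ gives, uniformly in $s\in[1,R]$,

$$\int_1^sW\ge\frac{\log k}{k^2}\big(\Theta_{\lfloor sk\rfloor}-\Theta_k\big)\ge\frac{s^2-1}{2a}-o(1). \tag{22}$$

Second, (21) gives $\int_1^R ds/W(s)\ge\frac32-o(1)$. Third, $1/W(1)\le k^2/(\Theta_k\log k)=O(1)$.

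We finish with a standard majorization argument. Convexity of $t\mapsto1/t$ gives

$$\frac1{W(s)}\le\frac as-\frac{W(s)-s/a}{W(s)^2}.$$

The function $W^{-2}$ is positive and nonincreasing. By the second mean value theorem and (22), there is $s'\in[1,R]$ such that

$$\int_1^R\frac{W(s)-s/a}{W(s)^2}\,ds=\frac1{W(1)^2}\int_1^{s'}\Big(W(s)-\frac sa\Big)\,ds\ge-o(1).$$

Consequently $\frac32\le a\log R$. Letting $R$ decrease to $\Lambda/\sqrt a$ gives

$$\Lambda\ge\sqrt a\,e^{3/(2a)}\ge\sqrt{3e},$$

since the middle expression is smallest at $a=3$.

### Proof of statement 2

The schedule is nondecreasing, $1/\gamma_{i+1}-1/\gamma_i\to0$, and $\Theta_k\sim k^2/(6\log k)$. So the first index $j_0$ with $\Theta_{j_0}\ge N$ satisfies

$$j_0\sim\sqrt{3N\ell},\qquad \gamma_{j_0}^2N\sim\tfrac34\ell .$$

For fixed $R>1$ we have $\Gamma(j_0,\lceil Rj_0\rceil)\sim\frac32\ell\log R$.

If $R>\sqrt e$, then (20) holds with $k=\lceil Rj_0\rceil$ and some $\delta>0$. Lemma 7 gives $K\le(R+o(1))j_0$.

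Lemma 6 now applies, and its index satisfies $j\ge(1-o(1))j_0$. If $K\le Rj_0$ along a subsequence for some $R\in(1,\sqrt e)$, then

$$\Gamma(j,K+1)\le(\tfrac32\log R+o(1))\ell ,$$

which contradicts (18). Thus $K\sim\sqrt e\,j_0$. ∎

## 9 Proof of Theorem 4

The lower bound is part of Proposition 1.

For the upper bound, recall that $d_k=\|w^k-w^*\|$. Lemma 2 and (6) give $H_{k_0+1}=O(N)$. By (3) and the monotonicity of $H_k$, there is a constant $C_1$ with $d_k\le C_1N$ for all $k>k_0$.

We use the FISTA estimate [6, Thm. 4.4]: $T$ steps from a point $x$ leave an objective gap of at most $2\|x-x^*\|^2/(\lambda T^2)$. In the rescaled variables, a block of length $T$ that starts at distance $d$ from $w^*$ ends with $\phi\le2d^2/T^2$.

Put $\kappa=c_1/8$ and consider the first sweep $i$ with $\kappa4^i\ge C_1N$. It starts after $k_0$ and ends within $O(\sqrt N)$ iterations. Its first block, of length $T=2^i$, starts with $d\le\kappa T^2$.

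Any block with this property ends with $\phi\le2\kappa^2T^2$. By (3), it therefore ends with $d\le\max\{1,\kappa(T/2)^2\}$. So the property passes to the next block as long as $\kappa T^2\ge4$.

The first block of the sweep with $\kappa T^2<4$ ends with $\phi\le8\kappa\le1$. The following step has zero inertia, so Lemma 3 gives $H\le1$ after that step. Now (9) gives $K=O(\sqrt N)$. ∎
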